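# The Price of Learning a Preconditioner During Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A good preconditioner can greatly reduce the number of gradients an optimizer needs, but it is rarely known in advance. The LODO optimizer of Liao et al. (2023) tries to learn one on the test task itself, from a class of linear neural networks. We determine how many gradients such learning requires on quadratic losses. Suppose that some network with $s$ weights preconditions an $n$-dimensional problem to condition number $\kappa$. Then, up to logarithmic factors,

$$\min\{n,\ \sqrt\kappa+\sqrt s\,\kappa^{1/4}\}$$

gradients are sufficient to minimize the loss, and are necessary in the worst case. The upper bound also holds for any class of $e^s$ preconditioners, with no assumption of convexity or structure. Our algorithm updates its preconditioner along the Jacobian of a denoiser, which lets it replace expensive samples of flat directions by cheap samples of steep ones. We also show that no comparable guarantee holds for general learned optimizers, even linear ones that take two steps.

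## 1 Introduction

A quadratic loss of condition number $\kappa$ can be halved with $O(\sqrt\kappa)$ gradients, so much work in optimization goes into preconditioners that lower $\kappa$. Learning to optimize (Andrychowicz et al., 2016) acquires knowledge of this kind by meta-training on related tasks. Liao et al. (2023) proposed to skip meta-training. Their optimizer, LODO, represents the preconditioner as a sparse linear network with $O(n\log n)$ weights and trains it while optimizing.

Their theory has two halves that do not meet. One argues that the network can represent many inverse Hessians. The other argues that an inverse Hessian can be learned, but only for a dense parameterization, from a good initialization, and without a bound on the number of gradients. This leaves open the question behind the method: *if an expressive class contains a good preconditioner, what does it cost not to know which one?*

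We answer this question for quadratic losses, the setting of their analysis. If knowing the best member of an $s$-parameter class would guarantee success in about $T=\sqrt\kappa$ gradients, then the cost without that knowledge is $\tilde\Theta(T+\sqrt{sT})$, capped at $n$. Learning therefore costs only logarithmic factors as long as $s\le T$. For LODO's class, $\tilde O(\sqrt n\,\kappa^{1/4})$ gradients suffice.

**Claims and Evidence.** We prove that one algorithm learns a preconditioner almost as good as the best in any finite class (Theorem 4.2). We extend this to networks with arbitrary real weights and unknown wiring, and prove a matching lower bound for all randomized algorithms (Theorem 4.4). Finally, we exhibit a list of two-step optimizers, indexed by $O(\log n)$ bits, that takes $n^{\Omega(1)}$ gradients to compete with (Theorem 4.6). All results count gradients in exact arithmetic. The computation between gradients enumerates the class, and the learned preconditioner need not belong to the class.

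Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states the results, whose proofs are in the appendices. Sections 5 and 6 discuss their scope.

## 2 Related Work

One line of work tunes preconditioners from optimization feedback, as in hypergradient descent (Baydin et al., 2018). Gao et al. (2025) use online convex optimization to compete asymptotically with the best member of a convex class, at the unaccelerated rate. Kunstner et al. (2023) compete with the best diagonal preconditioner up to a factor of order $\sqrt n$. Jambulapati et al. (2023) find a nearly optimal nonnegative combination of given positive semidefinite matrices using $\tilde O(\kappa^2)$ matrix-vector products, improved to $\tilde O(\kappa^{3/2})$ for diagonal matrices. Their algorithms are computationally efficient, return a member of the class, and use fewer products than ours when the dictionary is very large. All these guarantees rely on convexity of the class, which networks lack.

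A second line studies arbitrary classes. The closest result is due to Amsel et al. (2025), who approximate a matrix from any family $\mathcal F$ using $\tilde O(\sqrt{\log|\mathcal F|})$ products and show that this is nearly optimal. Their error is measured in Frobenius norm, which does not control the small eigenvalues that determine a condition number. Our bound has the same square root when $\kappa$ is constant. We know of no earlier bound for preconditioning with an arbitrary class that is polynomial in $\kappa$ and $\log|\mathcal F|$.

For lower bounds, Braverman et al. (2020) used Wishart matrices to show that linear regression needs $\Omega(n)$ gradients. Dereziński et al. (2026) established the sharp dependence on condition number and accuracy for randomized solvers. We apply the Wishart method to partially deflated matrices. Appendix D uses the Gaussian conditioning method of Simchowitz et al. (2018).

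Several ingredients of the upper bound are borrowed. Gradually removing a regularizer follows Li et al. (2013) and Jambulapati et al. (2023). Multiplicative updates of a preconditioner factor appear in Li (2018). Treating large and small eigenvalues separately follows Meyer et al. (2021). The identity for a denoiser's Jacobian is due to Stein (1981), and Leung and Barron (2006) combined it with exponential weights. The new step is to use that Jacobian as the update direction.

## 3 How DOJO Works

We minimize

$$f(x)=\tfrac12(x-x^*)^TH(x-x^*),\qquad L^{-1}I\preceq H\preceq I, \tag{1}$$

where $n$ and $L\ge2$ are known. The notation $\tilde O$ hides powers of logarithms, including $\log L$. After $\nabla f(0)$ is known, each gradient gives one product $Hv=\nabla f(v)-\nabla f(0)$. A point $x$ *halves the loss* if $f(x)\le f(0)/2$. For $G\succ0$, let $\kappa(GH)$ be the ratio of the extreme eigenvalues of $GH$. We write $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\|\cdot\|$ is the spectral norm.

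We are given a class $\mathcal G$ of at most $e^s$ positive definite matrices, with $s\ge1$, and a number $\kappa\ge\min_{G\in\mathcal G}\kappa(GH)$. We may assume $\kappa\le L$ and $s\le n^2$. Otherwise we use the identity as the preconditioner, or read all of $H$, respectively.

Our algorithm is called DOJO, for denoiser-Jacobian optimizer. It maintains a matrix $R$ and keeps the spectrum of

$$A=R^T(H+\lambda I)R$$

close to $[1/\kappa,1]$ while $\lambda$ decreases toward zero. To see where the spectrum is escaping, it draws random vectors from both ends. A steep direction costs $\tilde O(1)$ gradients, by taking powers of $A$. A flat direction costs $\tilde O(\sqrt\kappa)$, because it requires powers of $A^{-1}$.

We will show that $k$ steep and $m$ flat samples suffice whenever $k\ge m$ and the *product* $mk$ is of order $s$. Minimizing $k+m\sqrt\kappa$ under this constraint gives the exponent $1/4$.

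### 3.1 The Update Direction

Let $\mathcal X$ be a finite set of *filters*, meaning symmetric matrices with $0\preceq X\preceq I$. Let $V\in\mathbb R^{n\times m}$ hold the flat samples and $U\in\mathbb R^{n\times k}$ the steep ones. For $\gamma\in(0,1]$, put $\beta=\gamma k$ and $\hat\sigma=UU^T/k$. Define the smooth convex function

$$\phi(Y)=\frac1\beta\log\sum_{X\in\mathcal X}\exp\Big(\frac\beta2\big[\langle Y,XY\rangle-m\langle X,\hat\sigma\rangle\big]\Big),\qquad Y\in\mathbb R^{n\times m}.$$

Our denoiser is the gradient of its Moreau envelope:

$$Y(V)=\arg\min_Y\Big\{\phi(Y)+\frac1{2\gamma}\|Y-V\|_F^2\Big\},\qquad D(V)=\nabla\phi(Y(V)).$$

Roughly, $D$ applies the filters that best pass $V$ and block $U$. Writing $D_j$ and $v_j$ for the columns of $D$ and $V$, set

$$J=\frac1m\sum_{j=1}^m\frac{\partial D_j}{\partial v_j}(V),\qquad W=UU^T(I+UU^T)^{-1},\qquad Z=J-\frac2\gamma W. \tag{2}$$

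### 3.2 The Algorithm

Fix an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. The right scale of the best preconditioner is unknown, so we use the enlarged class

$$\mathcal B=\big\{e^{j\epsilon}G^{-1}/\|G^{-1}\|:\ G\in\mathcal G,\ j\in\mathbb Z,\ |j|\le1+\epsilon^{-1}\log L\big\}.$$

It satisfies $\log|\mathcal B|\le S:=s+\log(3+2\epsilon^{-1}\log L)$. Set

$$\Lambda=\log\frac{enL}{\epsilon\delta},\quad \gamma=\frac\epsilon{400},\quad \bar\kappa=e^\epsilon\kappa,\quad m=\Big\lceil\frac{\sqrt S}{\gamma\kappa^{1/4}}\Big\rceil,\quad k=\Big\lceil\frac{\sqrt S\,\kappa^{1/4}}\gamma\Big\rceil.$$

Let $p$ be the least even integer with $e^{\epsilon p}\ge2nk/\gamma^2$. Let $\eta=\gamma^3/(C_0\Lambda)$, where $C_0$ is a large absolute constant. Chebyshev approximation of the reciprocal gives a polynomial $q$ of degree $O(\sqrt\kappa\,\Lambda)$ with

$$1-\gamma^2/p\le\bar\kappa\,a\,q(a)\le1\qquad\text{for }a\in[e^{-2\epsilon}/\bar\kappa,\ e^{2\epsilon}]. \tag{3}$$

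> **Algorithm 1: DOJO**
>
> **Require:** a gradient oracle for $f$, and $\mathcal G,\kappa,L,\epsilon,\delta$.
>
> Initialize $\lambda\gets1/\epsilon$ and $R\gets(1+\lambda)^{-1/2}I$.
>
> **While** $\lambda>\epsilon/L$, with $A=R^T(H+\lambda I)R$:
>
> 1. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n\times k}$ and $\Omega'\in\mathbb R^{n\times m}$.
> 2. $U\gets e^{-\epsilon p}A^{p/2}\Omega$ and $V\gets e^{-\epsilon p}q(A)^{p/2}\Omega'$. *(Steep and flat samples)*
> 3. $\mathcal X\gets\{(I+R^T(B+\lambda I)R)^{-1}:B\in\mathcal B\}$. *(One filter per candidate)*
> 4. Compute $Z$ from Equation (2), and set $N\gets Z-I/2$.
> 5. $R\gets R\exp(\eta N/(2p))$ and $\lambda\gets\lambda e^{-\eta\gamma/p}$.
>
> **Return** $Q=RR^T$.

Only step 2 evaluates gradients.

## 4 Theoretical Properties of DOJO

### 4.1 Preconditioner Learning Dynamics

With few flat samples, the filter that fits them best may miss most of the flat subspace. The Jacobian avoids this overfitting. By Stein's identity, its expected score on the whole distribution equals the denoiser's expected score on the sample. Moreover, it exceeds an average of filters only by a matrix of small trace, whose effect on steep directions can be controlled with the cheap samples.

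**Lemma 4.1.** *Let $\rho,\sigma\succeq0$ have trace at most 1. Let the columns of $V$ and $U$ be independent, with laws $\mathcal N(0,\rho)$ and $\mathcal N(0,\sigma)$ respectively. Suppose that $\log|\mathcal X|\le S$, $k\ge\max\{m,4\}$ and $mk\ge S/\gamma^2$. Then $Z$ is symmetric, $\|Z\|\le2/\gamma$, and every $X^\star\in\mathcal X$ satisfies*

$$\mathbb E\langle Z,\rho-\sigma\rangle\ \ge\ \langle X^\star,\rho-\sigma\rangle-18\gamma-\frac{2k}\gamma\langle\rho,\sigma\rangle.$$

In Algorithm 1 the last term is negligible, because $\rho$ and $\sigma$ sit at opposite ends of the spectrum. Applying the lemma at each iteration gives the upper bound.

**Theorem 4.2.** *Let $|\mathcal G|\le e^s$ and $\min_{G\in\mathcal G}\kappa(GH)\le\kappa$. DOJO evaluates*

$$O\big(\epsilon^{-7}\Lambda^6\,(\sqrt\kappa+\sqrt s\,\kappa^{1/4})\big)$$

*gradients. With probability at least $1-\delta$, the eigenvalues of $QH$ lie in $[e^{-4\epsilon}/\kappa,\ e^{2\epsilon}]$. In particular, $\kappa(QH)\le e^{6\epsilon}\kappa$.*

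Both results are proved in Appendix A. Conjugate gradients preconditioned with $Q$ then reaches $f(x)\le\zeta f(0)$ in $O(\sqrt\kappa\log(2/\zeta))$ further gradients, for any $x^*$.

### 4.2 Preconditioners Represented by Networks

A *linear network* is a directed acyclic graph with $n$ inputs, $n$ outputs and real edge weights, in which each non-input node takes the weighted sum of its predecessors. Let $\kappa_s(H)$ be the infimum of $\kappa(GH)$ over positive definite $G=I+F$, where $F$ is computed by a linear network with at most $s$ edges. The free identity term makes the definition meaningful for $s<n$, and $n$ more edges can cancel it.

Real weights cost only a logarithmic factor, even when they are unbounded.

**Lemma 4.3.** *Let $\theta\in\mathbb R^s\mapsto G(\theta)$ be a matrix-valued polynomial map of degree at most $\ell$, where $\ell\ge1$. There is a class $\mathcal G$ with $\log|\mathcal G|=O(s\log(n\ell L/\epsilon))$ such that, for every $H$ as in (1) and every positive definite $G(\theta)$,*

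$$\min_{G\in\mathcal G}\kappa(GH)\le e^\epsilon\kappa(G(\theta)H).$$

LODO's network has $O(n\log n)$ weights and degree $O(\log n)$ at its intended depth. So Theorem 4.2 competes with its best weights using $\tilde O(\min\{n,\sqrt n\,\kappa^{1/4}\})$ gradients. For the class of all networks of a given size, the bound is optimal throughout the parameter range.

**Theorem 4.4.** *Let $n,s$ be positive integers, $\kappa\ge1$ and $L\ge9000n^2$. Let $\mathsf T$ be the least number of gradients with which a randomized algorithm can halve, with probability at least $1/2$, every loss (1) with $\kappa_s(H)\le\kappa$. For absolute constants $c,C>0$,*

$$c\,T^*-1\ \le\ \mathsf T\ \le\ C\,T^*\log^7(nL),\qquad T^*=\min\{n,\ \sqrt\kappa+\sqrt s\,\kappa^{1/4}\}.$$

The hard instances explain the exponent. A $d$-dimensional Wishart quadratic needs $\Omega(d)$ gradients. Correcting its $r$ flattest directions takes $s\approx rd$ weights and leaves $\kappa\approx(d/r)^2$. Eliminating $r$ gives $d\approx\sqrt s\,\kappa^{1/4}$.

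Neither $s$ nor $\kappa$ has to be supplied to the algorithm.

**Corollary 4.5.** *There is an algorithm that is given only $n,L,\delta$ and $\zeta\in(0,1)$ and, on every loss (1), with probability at least $1-\delta$, finds $x$ with $f(x)\le\zeta f(0)$ using*

$$\operatorname{polylog}\Big(\frac{nL}{\zeta\delta}\Big)\cdot\min_{s\ge1}\Big(\sqrt{\kappa_s(H)}+\sqrt s\,\kappa_s(H)^{1/4}\Big)$$

*gradients.*

The upper bounds are proved in Appendix B and the lower bound in Appendix C.

### 4.3 General Learned Optimizers

One might hope that $\tilde O(T+\sqrt{sT})$ gradients suffice to compete with any $e^s$ optimizers that each use $T$ gradients. This already fails at $T=2$. A *two-step optimizer* has fixed matrices $C_1,C_2,C_3$. It evaluates $g_0=\nabla f(0)$ and $g_1=\nabla f(C_1g_0)$, and returns $C_2g_0+C_3g_1$.

**Theorem 4.6.** *For infinitely many $n$ there is a list of at most $n$ two-step optimizers with the following property. Let $\mathcal H$ be the set of Hessians $n^{-1}I\preceq H\preceq I$ for which some listed optimizer halves the loss for every $x^*$. Any algorithm that halves the loss with probability at least $1/2$ whenever $H\in\mathcal H$ needs $\Omega(n^{1/9})$ gradients.*

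The proof is in Appendix D.

## 5 Discussion

For learning to optimize, the results separate two kinds of prior knowledge. Knowing the right preconditioner can be replaced by $\tilde O(T+\sqrt{sT})$ gradients on the test task. Knowing the right general update rule can save polynomially many gradients, even when that knowledge is only $O(\log n)$ bits. This supports the quasi-Newton form that Liao et al. chose for learning without meta-training.

Weights within the class can be recovered, at some loss. Choose $\hat G\in\mathcal G$ minimizing $\kappa(\hat GQ^{-1})$, which needs no gradients. Relative condition numbers are submultiplicative, so $\kappa(\hat GH)\le\kappa\cdot\kappa(QH)^2\le e^{12\epsilon}\kappa^3$. Thus, if LODO's network can reach a constant condition number, such weights can be found from $\tilde O(\sqrt n)$ gradients.

DOJO uses only Hessian-vector products, so it also gives a bound beyond quadratics. Suppose that $\kappa^{-1}G^{-1}\preceq\nabla^2f(x)\preceq G^{-1}$ for all $x$ and some $G\in\mathcal G$, and that $\nabla^2f(0)$ satisfies the bounds in (1). Running DOJO on $\nabla^2f(0)$ places the spectrum of every $Q\nabla^2f(x)$ in $[c\kappa^{-2},C\kappa]$. Accelerated gradient descent then finishes with $O(\kappa^{3/2}\log(2/\zeta))$ gradients. We do not know the optimal dependence on $\kappa$ in that setting.

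The main limitation is computational. DOJO stores dense matrices and sums over the whole class. It remains open which classes admit the optimal gradient count in polynomial time.

## 6 Conclusion

On quadratic losses, competing with the best preconditioner computed by a network with $s$ weights takes $\tilde\Theta(\min\{n,\sqrt\kappa+\sqrt s\,\kappa^{1/4}\})$ gradients. The cost grows only as the square root of the network's size, and it can be attained without meta-training, convexity of the class, or a good initialization.

## A Elaboration on Preconditioner Learning Dynamics

### A.1 Proof of Lemma 4.1

The proof has four parts:

1. We bound $J$ by an average filter plus a matrix of small trace.
2. We bound its score on $\rho$ from below.
3. We bound its score on the small eigenvalues of $\sigma$ from above.
4. We show that $W$ compensates for the large eigenvalues of $\sigma$.

**First part.** Write $Y=Y(V)$ and $a_X=\langle Y,XY\rangle-m\langle X,\hat\sigma\rangle$. Let $\pi$ be the probability distribution on $\mathcal X$ with $\pi_X\propto e^{\beta a_X/2}$, and let $\bar X=\sum_X\pi_XX$. Differentiation gives

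$$\nabla\phi(Y)=\bar XY,\qquad \nabla^2\phi(Y)=I_m\otimes\bar X+\beta\operatorname{Cov}_\pi(\operatorname{vec}XY)\succeq0.$$

The optimality condition for $Y$ is $V=Y+\gamma\bar XY$. Since $0\preceq\bar X\preceq I$,

$$\|Y\|_F\le\|V\|_F,\qquad\|Y-V\|_F\le\gamma\|V\|_F. \tag{4}$$

By the inverse function theorem, $D$ is smooth, with Jacobian $\nabla^2\phi\,(I+\gamma\nabla^2\phi)^{-1}$ evaluated at $Y$. This matrix is positive semidefinite and is bounded above by both $\gamma^{-1}I$ and $\nabla^2\phi(Y)$. Averaging its $m$ diagonal blocks gives

$$0\preceq J\preceq\gamma^{-1}I,\qquad J\preceq\bar X+K,\qquad K=\frac\beta m\sum_{j=1}^m\operatorname{Cov}_\pi(Xy_j)\succeq0, \tag{5}$$

where $y_j$ is the $j$th column of $Y$. By (4) and $\mathbb E\|V\|_F^2\le m$, we have $\mathbb E\operatorname{tr}K\le\beta$. Since $0\preceq W\preceq I$, we also have $\|Z\|\le2/\gamma$.

**Second part.** For $v\sim\mathcal N(0,\rho)$ and smooth Lipschitz $F$, Gaussian integration by parts gives $\mathbb E\langle v,F(v)\rangle=\mathbb E\operatorname{tr}(\rho\,\nabla F(v))$. Apply this to each column of $V$, with $U$ and the other columns fixed:

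$$\mathbb E\langle J,\rho\rangle=\frac1m\mathbb E\langle V,\bar XY\rangle\ge\frac1m\mathbb E\langle Y,\bar XY\rangle.$$

The inequality uses $V=Y+\gamma\bar XY$. The entropy of $\pi$ is at most $S$, so

$$\sum_X\pi_Xa_X\ \ge\ \frac2\beta\log\sum_Xe^{\beta a_X/2}-\frac{2S}\beta\ \ge\ a_{X^\star}-2\gamma m.$$

Here we used $S/\beta=S/(\gamma k)\le\gamma m$. Convexity and (4) also give $\langle Y,X^\star Y\rangle\ge\langle V,X^\star V\rangle-2\gamma\|V\|_F^2$. Combining these bounds and taking expectations,

$$\mathbb E\langle J,\rho\rangle\ge\mathbb E\langle\bar X,\hat\sigma\rangle+\langle X^\star,\rho-\sigma\rangle-4\gamma. \tag{6}$$

**Third part.** Split the spectral decomposition as $\sigma=\sigma_1+\sigma_2$, where $\sigma_1$ contains the eigenvalues at most $8/k$. Fix $X\in\mathcal X$ and let $F=X^{1/2}\sigma_1X^{1/2}$. Then $F\preceq X^{1/2}\sigma X^{1/2}$ and $\operatorname{tr}F^2\le8/k$. For $t>0$, the Gaussian Laplace transform and $\log(1+z)\ge z-z^2/2$ for $z\ge0$ give

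$$\mathbb Ee^{t\langle X,\sigma_1-\hat\sigma\rangle}\le e^{t\operatorname{tr}F}\det(I+2tF/k)^{-k/2}\le e^{8t^2/k^2}.$$

Summing over $X$ and applying Jensen's inequality,

$$\mathbb E\max_X\langle X,\sigma_1-\hat\sigma\rangle\le\inf_{t>0}\Big(\frac St+\frac{8t}{k^2}\Big)\le\frac{6\sqrt S}k\le6\gamma,$$

because $k^2\ge mk\ge S/\gamma^2$. The matrix $\bar X$ lies in the convex hull of $\mathcal X$, and $\mathbb E\langle K,\sigma_1\rangle\le8\beta/k=8\gamma$. Hence (5) gives

$$\mathbb E\langle J,\sigma_1\rangle\le\mathbb E\langle\bar X,\hat\sigma\rangle+14\gamma. \tag{7}$$

**Fourth part.** Let $w$ be a unit eigenvector of $\sigma$ with eigenvalue $\mu>8/k$. The ridge regression identity states that

$$w^T(I-W)w=\min_{z\in\mathbb R^k}\big(\|w-Uz\|^2+\|z\|^2\big).$$

The vector $g=U^Tw$ has law $\mathcal N(0,\mu I_k)$ and is independent of $U_\perp=(I-ww^T)U$. Take $z=g/\|g\|^2$. Then $Uz-w=U_\perp z$ and $\mathbb E[\|U_\perp z\|^2\mid g]\le\|z\|^2$, so

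$$\mathbb E\,w^T(I-W)w\le2\,\mathbb E\|g\|^{-2}=\frac2{\mu(k-2)}\le\frac12.$$

Summing over these eigenvectors with weights $\mu$, and using $J\preceq\gamma^{-1}I$,

$$\frac2\gamma\mathbb E\langle W,\sigma\rangle\ge\frac1\gamma\operatorname{tr}\sigma_2\ge\mathbb E\langle J,\sigma_2\rangle. \tag{8}$$

Finally, $W\preceq UU^T$ gives $\mathbb E\langle W,\rho\rangle\le k\langle\rho,\sigma\rangle$. Together with (6), (7) and (8), this proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Let $A_t$ be the value of $A$ after $t$ iterations. Define

$$\Phi(A)=e^{-2\epsilon p}\big(\operatorname{tr}A^p+\operatorname{tr}(\bar\kappa A)^{-p}\big),\qquad\Phi_t=\Phi(A_t).$$

If $\Phi(A)\le1$, the spectrum of $A$ lies in the interval in (3). The spectrum of $A_0$ lies in $[1/(1+\epsilon),1]$, so $\Phi_0\le2ne^{-2\epsilon p}\le1/2$.

We show that $\Phi_t\le1$ throughout, with high probability. In the first three parts we condition on the past, assume $\Phi_t\le1$, and write $A=A_t$. Put

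$$\sigma=e^{-2\epsilon p}A^p,\qquad\rho_0=e^{-2\epsilon p}(\bar\kappa A)^{-p},\qquad\rho=e^{-2\epsilon p}q(A)^p.$$

The columns of $U$ and $V$ have covariances $\sigma$ and $\rho$. We have $\operatorname{tr}\sigma+\operatorname{tr}\rho_0=\Phi_t$, and (3) gives $(1-\gamma^2)\rho_0\preceq\rho\preceq\rho_0$.

**First part: one filter gives a descent direction.** For the best $G\in\mathcal G$, some multiple $B_0$ of $G^{-1}$ satisfies $H\preceq B_0\preceq\kappa H$. Its norm lies in $[1/L,L]$. Rounding its scale upward gives $B^\star\in\mathcal B$ with $H\preceq B^\star\preceq\bar\kappa H$. Therefore $A\preceq R^T(B^\star+\lambda I)R\preceq\bar\kappa A$, and the corresponding filter satisfies

$$(I+\bar\kappa A)^{-1}\preceq X^\star\preceq(I+A)^{-1}.$$

Let $z$ range over the $2n$ eigenvalues of $A$ and $(\bar\kappa A)^{-1}$. Using the lower bound against $\rho_0$ and the upper bound against $\sigma$,

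$$\langle X^\star-\tfrac12I,\rho_0-\sigma\rangle\ge\sum_ze^{-2\epsilon p}z^p\,\frac{z-1}{2(z+1)}.$$

The weights $e^{-2\epsilon p}z^p$ sum to $\Phi_t$. For $z\ge e^\epsilon$, the fraction is at least $\frac12\tanh(\epsilon/2)\ge\epsilon/5$. The remaining terms have total weight at most $2ne^{-\epsilon p}\le\gamma$, and their fractions are at least $-1/2$. Thus

$$\langle X^\star-\tfrac12I,\rho_0-\sigma\rangle\ge\epsilon\Phi_t/5-\gamma. \tag{9}$$

**Second part: the algorithm does almost as well.** Our choices of $m$ and $k$ satisfy Lemma 4.1. Also $\langle\rho,\sigma\rangle\le ne^{-4\epsilon p}\le\gamma^2/(2k)$. Hence

$$\mathbb E\langle Z-X^\star,\rho-\sigma\rangle\ge-19\gamma.$$

Replacing $\rho$ by $\rho_0$ loses at most $\|Z-X^\star\|\gamma^2\le3\gamma$. Adding (9) gives

$$\mathbb E\langle N,\rho_0-\sigma\rangle\ge\epsilon\Phi_t/5-23\gamma. \tag{10}$$

**Third part: the effect of one update.** Let $A'=e^{\eta N/(2p)}Ae^{\eta N/(2p)}$. The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(CBC)^p\le\operatorname{tr}(C^pB^pC^p)$ for $B,C\succeq0$ and integers $p\ge1$. Apply it to $A'$ and to its inverse. Since $\|N\|\le3/\gamma$, and $e^y\le1+y+y^2$ for $|y|\le1$,

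$$\Phi(A')\le\langle e^{\eta N},\sigma\rangle+\langle e^{-\eta N},\rho_0\rangle\le\Phi_t-\eta\langle N,\rho_0-\sigma\rangle+9\eta^2/\gamma^2.$$

In particular $\Phi(A')\le2$. Decreasing $\lambda$ gives $e^{-\eta\gamma/p}A'\preceq A_{t+1}\preceq A'$. By monotonicity of eigenvalues,

$$\Phi_{t+1}\le e^{\eta\gamma}\Phi(A')\le\Phi(A')+4\eta\gamma.$$

Using $\eta\le\gamma^3$, we obtain

$$\Phi_{t+1}\le\Phi_t+\eta\xi_t,\qquad\xi_t=13\gamma-\langle N,\rho_0-\sigma\rangle,\qquad|\xi_t|\le4/\gamma.$$

If $\Phi_t\ge1/2$, then (10) and $\epsilon=400\gamma$ give $\mathbb E\xi_t\le-4\gamma$.

**Fourth part: the potential stays bounded.** Put $\Gamma=\gamma^3/(2\eta)=C_0\Lambda/2$. If $1/2\le\Phi_t\le1$, Hoeffding's lemma gives, conditionally on the past,

$$\mathbb Ee^{\Gamma\eta\xi_t}\le\exp\Big(-4\gamma\cdot\frac{\gamma^3}2+\frac8{\gamma^2}\cdot\frac{\gamma^6}4\Big)=1.$$

If $\Phi_t<1/2$, then $\Phi_{t+1}\le3/4$. Stop the process when $\Phi_t$ first exceeds 1. For the stopped process, each iteration increases $\mathbb Ee^{\Gamma\Phi_t}$ by at most $e^{3\Gamma/4}$.

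Since $p=O(\Lambda/\epsilon)$, the number of iterations is

$$t_{\max}=\Big\lceil\frac p{\eta\gamma}\log\frac L{\epsilon^2}\Big\rceil=O(C_0\Lambda^3\epsilon^{-5}).$$

By Markov's inequality, the potential ever exceeds 1 with probability at most $(t_{\max}+1)e^{-\Gamma/4}$. This is at most $\delta$ for a sufficiently large absolute constant $C_0$.

**Fifth part: accuracy and cost.** At termination, $H\preceq H+\lambda I\preceq e^\epsilon H$. If the final potential is at most 1, the spectrum of $R^THR$ therefore lies in $[e^{-4\epsilon}/\kappa,e^{2\epsilon}]$. This is also the spectrum of $QH$.

Each iteration uses $\frac p2(k+m\deg q)$ products with $H$. Since $S=O(s\Lambda)$, this is

$$O\big(\epsilon^{-2}\Lambda^{5/2}(\sqrt\kappa+\sqrt s\,\kappa^{1/4})\big).$$

Multiplying by $t_{\max}$ completes the proof. ∎

## B Proof of the Upper Bounds for Networks

**Proof of Lemma 4.3.** We use the sign-pattern bound of Warren (1968) and Pollack and Roy (1993): $r$ real polynomials of degree at most $\ell$ in $s$ variables realize at most $(C\ell r)^s$ patterns in $\{-,0,+\}^r$, where $C$ is absolute.

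Put $h=\epsilon/(3n^2L^2)$ and consider the polynomials

$$G_{ab}(\theta)-jh\operatorname{tr}G(\theta),\qquad 1\le a,b\le n,\quad j\in\mathbb Z,\quad|j|\le1+1/h.$$

For each sign pattern realized by a positive definite $G(\theta)$, put one such matrix in $\mathcal G$. Also include $I$. This class has the claimed size.

Let $G=G(\theta)\succ0$. If $\kappa(GH)\ge L$, the identity suffices. Otherwise $\kappa(G)\le L^2$, so $\tilde G=G/\operatorname{tr}G\succeq I/(nL^2)$. Let $\tilde G'$ be the representative of its sign pattern, also normalized to trace 1. Both matrices have entries in $[-1,1]$, and corresponding entries differ by at most $h$. Thus $\|\tilde G-\tilde G'\|\le nh$, and

$$(1-\epsilon/3)\tilde G\preceq\tilde G'\preceq(1+\epsilon/3)\tilde G.$$

The lemma follows from $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. ∎

**Proof of the upper bound in Theorem 4.4.** The loss is determined by $n+1$ gradients, so assume $s\le n^2$. There are at most $(2n+2s)^{O(s)}$ wirings with at most $s$ edges. Each gives a polynomial map of degree at most $s$. The union of their classes from Lemma 4.3, with $\epsilon=1$, has log-size $O(s\log(nL))$. It contains a matrix $G$ with $\kappa(GH)\le e\,\kappa_s(H)$. Apply Theorem 4.2 with $\epsilon=1$ and $\delta=1/2$, and then run preconditioned conjugate gradients. ∎

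**Proof of Corollary 4.5.** List the pairs $(s,\kappa)$ of powers of two with $s\le4n^2$ and $\kappa\le2L$, in increasing order of $\sqrt\kappa+\sqrt s\,\kappa^{1/4}$. For each pair, run the preceding algorithm with failure probability $\delta$, allowing $O(\sqrt\kappa\log(L/\zeta))$ conjugate gradient steps. For $s\ge n^2$, solve exactly instead. Stop when

$$\|\nabla f(x)\|^2\le\zeta L^{-1}\|\nabla f(0)\|^2.$$

Since $\frac12\|\nabla f\|^2\le f\le\frac L2\|\nabla f\|^2$, this test certifies $f(x)\le\zeta f(0)$. It is passed whenever $f(x)\le\zeta L^{-2}f(0)$.

If the optimal $s$ is at most $n^2$, then with probability at least $1-\delta$ we stop no later than the pair obtained by rounding up $(s,\kappa_s(H))$. Otherwise the minimum in the corollary exceeds $n$, and we stop no later than the first exact solve, whose listed cost is $O(n)$. In both cases the bound follows because there are only $O(\log(2n)\log L)$ pairs. ∎

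## C Proof of the Lower Bound

Let $\mathcal W_d$ be the law of $M=XX^T$, where $X$ is a $d\times(d+2)$ standard Gaussian matrix. We use two standard facts. First, each diagonal entry of the inverse of an $a\times a$ standard Wishart matrix with $\nu\ge a$ degrees of freedom has law $1/\chi^2_{\nu-a+1}$ (Muirhead, 1982). Second, $\mathbb E\|X\|\le\sqrt d+\sqrt{d+2}$ (Davidson and Szarek, 2001).

**Lemma C.1.** *Let $M\sim\mathcal W_d$, and let $f_M$ be the quadratic with Hessian $M$, minimizer $M^{-1}e_1$ and minimum zero. An algorithm making at most $d/1200-1$ products with $M$ halves $f_M$ with probability at most $1/5$.*

*Proof.* We may fix the algorithm's randomness and assume that its queries are orthonormal. Let $\Delta(d,j)$ be the supremum, over known unit vectors $b$ and adaptive strategies with $j$ queries, of

$$\mathbb E\max_{x\in\text{span of the queries}}(2b^Tx-x^TMx).$$

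By rotational invariance, take the first query to be the first coordinate vector. Decomposing the other rows of $X$ along and orthogonally to its first row gives

$$M=\begin{pmatrix}a&\sqrt a\,z^T\\ \sqrt a\,z&zz^T+M'\end{pmatrix},$$

where $a\sim\chi^2_{d+2}$, $z\sim\mathcal N(0,I_{d-1})$ and $M'\sim\mathcal W_{d-1}$ are independent. The first query reveals $a$ and $z$. Each later query is equivalent to one product with $M'$.

Write $b=(b_1,b_2)$ and $x=(x_1,y)$. Maximizing over $x_1$ leaves

$$b_1^2/a+2b'^Ty-y^TM'y,\qquad b'=b_2-b_1z/\sqrt a.$$

We have $\mathbb E[1/a]=1/d$ and $\mathbb E\|b'\|^2=\|b_2\|^2+b_1^2(d-1)/d\le1$. The remaining maximum is homogeneous of degree two in $b'$, so

$$\Delta(d,j)\le1/d+\Delta(d-1,j-1).$$

Thus $\Delta(d,j)\le2j/d$ for $j\le d/2$.

Count the algorithm's output $x$ as one more query, so that $j\le d/1200$. By Markov's inequality, the quantity

$$2\big(f_M(0)-f_M(x)\big)=2e_1^Tx-x^TMx$$

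is at least $1/60$ with probability at most $1/10$. Halving requires it to be at least $f_M(0)$. Finally, $f_M(0)$ has law $1/(2\chi_3^2)$, so it is below $1/60$ with probability at most $1/10$. ∎

**Proof of the lower bound in Theorem 4.4.** Set

$$d=\Big\lfloor\min\Big\{n,\ \tfrac1{100}\max\{\sqrt\kappa,\sqrt s\,\kappa^{1/4}\}\Big\}\Big\rfloor.$$

If $d=0$, the claim holds for small $c$. Otherwise draw $M\sim\mathcal W_d$, and take

$$H=\frac M{900d}\oplus I_{n-d},\qquad x^*=(M^{-1}e_1,0).$$

**First part: the bounds in (1).** We have $\mathbb E\|X\|\le3\sqrt d$ and $\mathbb E\operatorname{tr}M^{-1}=d$. By Markov's inequality, with probability at least $4/5$,

$$\|M\|\le900d\qquad\text{and}\qquad\operatorname{tr}M^{-1}\le10d. \tag{11}$$

On this event, $(9000d^2)^{-1}I\preceq H\preceq I$.

**Second part: a small network preconditions $H$.** If $\kappa<10^4$, then $d^2\le s$. The matrix $H^{-1}-I$ has at most $d^2$ nonzero entries, so $\kappa_s(H)=1$.

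Suppose instead that $\kappa\ge10^4$. Put $r=\lceil100d/\sqrt\kappa\rceil-1$, so that $0\le r<d$. Let $M_r$ be the leading principal submatrix of $M$ of order $d-r$. Then $\mathbb E\operatorname{tr}M_r^{-1}=(d-r)/(r+1)$, so with probability at least $9/10$,

$$\operatorname{tr}M_r^{-1}\le10d/(r+1).$$

On this event, $M_r$ has at most $r$ eigenvalues below $\tau=(r+1)^2/(10d)$. By interlacing, $M$ has at most $2r$. Let $(\mu_i,w_i)$ be these eigenpairs of $M$, with the unit vectors $w_i$ padded by zeros, and set

$$G=I+\sum_i(\tau/\mu_i-1)\,w_iw_i^T.$$

Together with (11), this gives $\kappa(GH)\le900d/\tau=9000d^2/(r+1)^2\le\kappa$.

The matrix $G-I$ is computed by a network with at most $4rd$ edges. If $r\ge1$, then $d>\sqrt\kappa/100$, which forces $d\le\sqrt s\,\kappa^{1/4}/100$. Hence $4rd\le400d^2/\sqrt\kappa\le s$.

**Third part: the conclusion.** In both cases, the random loss satisfies the hypotheses of the theorem with probability at least $7/10$. An algorithm as in the theorem therefore halves it with probability at least $7/20>1/5$. Each gradient can be simulated by one product with $M$, and halving the loss implies halving $f_M$. Lemma C.1 gives $\mathsf T>d/1200-1$, and $d=\Omega(T^*)$. ∎

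## D Proof of the Separation Theorem

Let $d$ be large and $n=d+d^9$. Divide $\mathbb R^{d^9}$ into $d^8$ coordinate blocks of dimension $d$, with embeddings $\Pi_1,\dots,\Pi_{d^8}$. Independently draw $M\sim\mathcal W_d$, a uniform index $i$, and a symmetric matrix $E_0$ of order $d^9$. The entries of $E_0$ on and above the diagonal are independent centered Gaussians, of variance 2 on the diagonal and 1 elsewhere. Set

$$\hat M=\frac M{900d},\qquad E=E_0+d\,\Pi_i\hat M^{-1}\Pi_i^T,\qquad H=\hat M\oplus\tfrac12(I+d^{-5}E).$$

The second block is well conditioned, and it hides a noisy copy of the inverse of the first block at position $i$.

**First part: knowing $i$ suffices.** A Gaussian matrix of this type and of order $a$ has norm at most $3\sqrt a$ with probability $1-o(1)$ (Davidson and Szarek, 2001). So with probability at least $4/5-o(1)$, event (11) holds and

$$\|\Pi_i^TE_0\Pi_i\|\le3\sqrt d,\qquad\|d^{-5}E\|=O(d^{-1/2}).$$

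On this event $n^{-1}I\preceq H\preceq I$ for large $d$.

The $i$th optimizer receives $g_0=(u,w)$ and evaluates its second gradient at $(0,\Pi_iu)$. By a fixed linear map of $g_0$ and $g_1$, it computes

$$y=d^{-1}\Pi_i^TE\Pi_iu=(\hat M^{-1}+d^{-1}\Pi_i^TE_0\Pi_i)u,$$

and returns $x=-(y,2w)$. For any $x^*=(x_1^*,x_2^*)$,

$$x-x^*=\big(d^{-1}\Pi_i^TE_0\Pi_i\hat Mx_1^*,\ \ d^{-5}Ex_2^*\big).$$

Since $\|\hat M\|\le1$, this gives $f(x)=O(1/d)\,f(0)$. Thus $H\in\mathcal H$ with probability at least $4/5-o(1)$.

**Second part: the hidden copy is hard to use.** Take $x^*=(M^{-1}e_1,0)$, and consider an algorithm using $T\le d/1200-1$ gradients. Each gradient is simulated by one product with $M$ and one with $E$. Fix the algorithm's randomness and a matrix $M$ satisfying (11). Let $\mathbb P_i$ be the law of the transcript given $i$, and let $\mathbb P_0$ be its law when $E=E_0$.

We may assume that the queries $v_1,\dots,v_T$ to $E$ are orthonormal. Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. By symmetry of $E$, earlier answers determine $(I-P_t)Ev_t$.

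By rotational invariance and induction on $t$, the compression of $E_0$ to the range of $P_t$ is, given the past, a fresh Gaussian matrix of the same type. Hence $P_tEv_t$ is conditionally Gaussian with covariance $P_t+v_tv_t^T$. Its mean is zero under $\mathbb P_0$ and $dP_t\Pi_i\hat M^{-1}\Pi_i^Tv_t$ under $\mathbb P_i$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\tfrac12(9000d^3)^2\sum_{t=1}^T\mathbb E_0\|\Pi_i^Tv_t\|^2.$$

Since $\sum_i\|\Pi_i^Tv_t\|^2=1$, the average over $i$ is $O(d^6T/d^8)=O(1/d)$. By Pinsker's inequality, the average total variation distance is $o(1)$, uniformly over $M$ satisfying (11).

When $E=E_0$, the oracle for $E$ is independent of $M$, so Lemma C.1 applies. It follows that, in the actual model, the probability that (11) holds and the output halves $f_M$ is at most $1/5+o(1)$. By the first part, an algorithm as in Theorem 4.6 makes this probability at least $2/5-o(1)$. It must therefore use more than $d/1200-1=\Omega(n^{1/9})$ gradients. ∎
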